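\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trans}{^{\top}}

\title{The Critical Step Size of Non-convex SGD\\ for Online Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Kakade and Netrapalli showed that stochastic gradient descent (SGD), given a warm start, completes a $\mu$-incoherent $d\times d$ matrix $M$ of rank $k$ and condition number $\kappa$ from a stream of $O(\mu dk\kappa^4\log d\log\frac1\epsilon)$ entries. This count is governed by the largest step size at which the iterates remain incoherent. We determine that step size up to an absolute constant. It is
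\[
\frac{1}{\mu dk\norm{M}}\sqrt{\frac{\log(\kappa\log d)}{\log d}} .
\]
Below a constant multiple of this value, SGD converges geometrically from any warm start. Above a larger multiple, it diverges to infinity from an explicit warm start, even when $M$ is the all-ones matrix. Both statements hold with high probability. It follows that the worst-case sample complexity of constant step SGD from a warm start is $\Theta\big(\mu dk\kappa\sqrt{\log d/\log(\kappa\log d)}\,\log\frac1\epsilon\big)$. The convergence theorem also holds for rectangular matrices, without renormalizing the factors. The threshold is invisible to linearization: it is set by rare small trees in the graph of observed entries.
\end{abstract}

\section{Introduction}

In online matrix completion, uniformly random entries of a rank $k$ matrix $M\in\R^{d_1\times d_2}$ arrive one by one, and we must keep a current estimate $UV\trans$. The simplest method is SGD on $\fnorm{UV\trans-M}^2$. On seeing $M_{ij}$, it computes $r=(UV\trans-M)_{ij}$ and simultaneously sets
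\begin{equation}\label{eq:gen}
U\leftarrow U-2\eta d_1d_2\,r\,e_ie_j\trans V,\qquad V\leftarrow V-2\eta d_1d_2\,r\,e_je_i\trans U .
\end{equation}
When $M\in\R^{d\times d}$ is positive semidefinite (PSD), one factor suffices. With $r=(UU\trans-M)_{ij}$, the update is
\begin{equation}\label{eq:psd}
U\leftarrow U-2\eta d^2\,r\,(e_ie_j\trans+e_je_i\trans)U .
\end{equation}

Jin, Kakade and Netrapalli \cite{JKN} gave the first guarantee for such updates with runtime nearly linear in $d$. Their key result \cite[Theorem 4.5]{JKN} says that \eqref{eq:psd}, started from any incoherent point near a solution, stays incoherent and converges at rate $\exp(-\Omega(\eta\sigma_k(M)t))$, provided that
\[
\eta\le\frac{c}{\mu dk\norm M\,\kappa^3\log d}.
\]
The large step size is the main achievement of their analysis, since the number of samples is inversely proportional to it.

How much larger can $\eta$ be? Linearized at a solution, every update is non-expansive as soon as $\eta\le1/(4\mu dk\norm M)$. One might therefore guess that the whole factor $\kappa^3\log d$ is an artifact. One might also guess that $\log d$ is the necessary price of controlling $d$ rows at once. We show that neither guess is right.

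\subsection{Our Contributions}

\begin{itemize}
\item \emph{A lower bound.} We construct a matrix and a warm start from which SGD diverges for every step size above a constant multiple of
\[
\eta_*\asymp\frac1{\mu dk\norm M}\sqrt{\frac{\log(\kappa\log d)}{\log d}} .
\]
For bounded $\kappa$, this is a vanishing fraction of the linearly stable step size. Making the start more accurate by any power of $\log d$ changes the threshold only by a constant factor.

\item \emph{A matching upper bound.} Below a constant multiple of $\eta_*$, SGD converges for every incoherent matrix and every warm start. The factor $\kappa^4\log d$ in the sample complexity of \cite{JKN} becomes $\kappa\sqrt{\log d/\log(\kappa\log d)}$, and no constant step size does better. See Table~\ref{tab}.

\item \emph{No renormalization and no horizon.} For general matrices, \cite{JKN} rebalance the factors after each observation, at cost $O(k^3)$. Our guarantee is for the plain $O(k)$ update \eqref{eq:gen}. It holds for all times simultaneously, whereas their failure probability grows with the number of steps.
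\end{itemize}

\subsection{Related Work}

\textbf{SGD for online matrix completion}: The closest work is \cite{JKN}, from which we take the plan of controlling the error and the row norms together by stopped supermartingales. To our knowledge, their bound had remained the best one for unpreconditioned SGD in this setting. Zhang, Chiu and Zhang \cite{ZCZ} remove $\kappa$ from the rate in the PSD case by preconditioning. Their nearly linear bound needs initial error $O(\sigma_k(M)\mu k/d)$, and they attribute a factor $\kappa^3$ of their gain to variance reduction by the preconditioner. Our upper bound removes this factor without changing the update.

\textbf{Offline methods}: Exact completion under incoherence goes back to Cand\`es and Recht \cite{CR}. Full gradient descent is known to preserve incoherence without regularization \cite{MWCC}, and in matrix sensing it needs no balancing \cite{MLC}. Cai, Lu and You \cite{CLY} recently obtained nearly optimal sample complexity with Riemannian methods. These algorithms use many observations in each iteration.

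\textbf{Instability of SGD}: De Sa, Olukotun and R\'e \cite{DOR} observe that on a quartic objective, step sizes chosen independently of the iterate give divergence from some initial point. Our initial point is instead close to a solution and has bounded rows. The large row is created by the random order of the samples.

\textbf{Techniques}: Our one-step inequality for a row is the classical one for the Widrow--Hoff rule \cite{CLW,HSK}. The local error bound is of the kind used in \cite{Tu,MLC}, and counting isolated trees in a random graph goes back to Erd\H{o}s and R\'enyi \cite{ER}. The new ingredients are the exploding tree and a two-level exponential potential that matches it.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
\textbf{Result} & \textbf{Online samples}$\,/\,(\mu dk\log\frac1\epsilon)$ & \textbf{Time per update}\\
\hline
SGD \cite{JKN} & $O(\kappa^4\log d)$ & $O(k)$ PSD, $O(k^3)$ general\\
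Preconditioned SGD \cite{ZCZ} & $O(\log d)$ & $O(k^2)$, PSD only\\
\textbf{Our upper bound} & $O\big(\kappa\sqrt{\log d/\log(\kappa\log d)}\big)$ & $O(k)$\\
\textbf{Our lower bound} for \eqref{eq:psd} & $\Omega\big(\kappa\sqrt{\log d/\log(\kappa\log d)}\big)$ & \\
\hline
\end{tabular}
\caption{Observations needed after a warm start. The second row requires an initial error smaller by a factor $\mu k/d$ than the other rows.}
\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:sketch} explains where the threshold comes from. Section~\ref{sec:concl} lists what remains open. The appendices contain the full proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean or spectral norm and $\fnorm\cdot$ for the Frobenius norm. Logarithms are natural. For $M\in\R^{d_1\times d_2}$ of rank $k$, put $d=\max(d_1,d_2)$, $\sigma=\sigma_k(M)$ and $\kappa=\norm M/\sigma$.

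The iterate is denoted by $W$. In the general case $W$ stacks $U$ on top of $V$. In the PSD case $W=U$, and we read $V=U$. Let
\[
f(W)=\fnorm{UV\trans-M}^2,\qquad \cZ=\{W:f(W)=0\}.
\]
A point of $\cZ$ is \emph{balanced} if $U\trans U=V\trans V$.

\subsection{Problem statement and assumptions}
At each time $t=0,1,\dots$ a pair $(i,j)$ is drawn uniformly and independently from $[d_1]\times[d_2]$. The update \eqref{eq:gen} or \eqref{eq:psd} then takes $W_t$ to $W_{t+1}$, with a fixed step size $\eta>0$.

We assume that $M$ is $\mu$-incoherent: the rows of its left and right singular vector matrices have squared norms at most $\mu k/d_1$ and $\mu k/d_2$ respectively. Both bounds are at most $1/n$, where
\[
n=\frac{\min(d_1,d_2)}{\mu k}.
\]

\begin{definition}
A point $W_0$ is \emph{$\delta$-warm} if, for some balanced $Z_*\in\cZ$,
\[
\fnorm{W_0-Z_*}^2\le\delta\norm M\qquad\text{and}\qquad\max_i\norm{e_i\trans W_0}^2\le 4\norm M/n .
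\]
The \emph{critical step size} is
\[
\eta_*=\frac{1}{\mu dk\norm M}\sqrt{\frac{\Lambda}{\log d}},\qquad\text{where }\Lambda=\log\frac{\log d}{\delta}.
\]
\end{definition}

\begin{assumption}\label{ass}
The dimension $d$ exceeds an absolute constant, and $d^{1/10}/n\le\delta\le c_0/\kappa$, where $c_0=10^{-7}$.
\end{assumption}

The main case is $\delta=c_0/\kappa$, for which $\Lambda\asymp\log(\kappa\log d)$. For square matrices the assumption then reads $\mu k\kappa\le c_0d^{9/10}$. Outside this range the bound of \cite{JKN} is already $\Omega(d^{1.9})$. Our results are asymptotic, and we make no attempt to optimize constants.

A $(c_0/\kappa)$-warm start is obtained as follows. For any fixed $c>0$, the rank $k$ spectral estimate $\widehat M$ from $O(\mu dk^2\kappa^2\log d)$ samples satisfies $\fnorm{\widehat M-M}\le c\sigma$ with high probability \cite[Lemma A.3 and proof of Theorem A.4]{JKN}. For small $c$, its balanced factorization is within squared distance $O(\fnorm{\widehat M-M}^2/\sigma)$ of a balanced $Z_*$ \cite[Lemmas 5.4 and 5.14]{Tu}. The rows of $Z_*$ have norm at most $\sqrt{\norm M/n}$. Now project each row, once, onto the ball whose radius is between one and two times this number. This enforces the row condition and does not increase the distance to $Z_*$.

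\section{Main Results}\label{sec:main}

Throughout, $c$ and $C$ are positive absolute constants and Assumption~\ref{ass} is in force.

\subsection{Symmetric PSD Case}

\begin{theorem}[Convergence]\label{thm:upper}
Let $M$ be a $\mu$-incoherent PSD matrix of rank $k$, let $U_0$ be $\delta$-warm, and let $\eta\le c\eta_*$. With probability at least $1-d^{-10}$, the iterates of \eqref{eq:psd} satisfy
\[
\fnorm{U_tU_t\trans-M}^2\le12\,\delta\norm M^2\exp(-10^{-4}\eta\sigma t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu,\kappa\ge1$, with $n=d/(\mu k)$ an integer and with $\kappa=1$ if $k=1$. There are a PSD matrix $M\in\R^{d\times d}$ of rank $k$, coherence $\mu$ and condition number $\kappa$, and a $\delta$-warm $U_0$, for which the iterates of \eqref{eq:psd} behave as follows.
\begin{enumerate}
\item[(a)] Let $\eta\ge C\eta_*$. With probability at least $1-d^{-1/20}$, the error $\fnorm{U_tU_t\trans-M}$ exceeds $d^{10}\norm M$ at some time $t\le\mu dk$, and it tends to infinity as $t\to\infty$.
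\item[(b)] Let $k\ge2$ and $\eta\le\kappa/(200\mu dk\norm M)$. With probability at least $0.99$,
\[
\fnorm{U_tU_t\trans-M}^2\ge\frac{\delta\kappa}{400}\,\sigma^2\exp(-128\eta\sigma t)\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

Let $T_\epsilon$ be the first time from which the Frobenius error always stays at most $\epsilon$.

\begin{corollary}[Sample complexity]\label{cor}
Let $k\ge2$, $\delta=c_0/\kappa$ and $\epsilon\le c_0\sigma/(400\kappa)$, and put
\[
T_*=\mu dk\kappa\sqrt{\frac{\log d}{\log(\kappa\log d)}}\;\log\frac{\norm M}{\epsilon}.
\]
With $\eta=c\eta_*$, every instance has $T_\epsilon=O(T_*)$ with probability at least $1-d^{-10}$. On the instance of Theorem~\ref{thm:lower}, every $\eta>0$ gives $T_\epsilon=\Omega(T_*)$ with probability at least $0.99$.
\end{corollary}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The hard instance does not depend on $\eta$, so tuning the step size to the instance does not help.
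\item With $\delta=c_0/\kappa^2$, the hard start satisfies the hypotheses of \cite[Theorem 4.5]{JKN} as stated, and still $\Lambda\asymp\log(\kappa\log d)$. The step size in that theorem therefore cannot be raised beyond $O(\eta_*)$.
\item For $\mu=k=\kappa=1$, the hard matrix is the all-ones matrix. The update is $x_i\leftarrow x_i-h(x_ix_j-1)x_j$, and symmetrically for $x_j$. For every fixed accuracy $\delta$, the critical value of $h$ has order $\sqrt{\log\log d/\log d}$.
\item The critical step size has the order $1/(\mu dk\norm M)$ predicted by linearization exactly when $\delta=d^{-\Omega(1)}$.
\end{itemize}

\subsection{General Case}

\begin{theorem}\label{thm:gen}
Let $M\in\R^{d_1\times d_2}$ be $\mu$-incoherent of rank $k$, let $W_0$ be $\delta$-warm, and let $\eta\le c\eta_*$. With probability at least $1-d^{-10}$, the iterates of \eqref{eq:gen} satisfy
\[
\fnorm{U_tV_t\trans-M}^2\le12\,\delta\norm M^2\exp(-10^{-4}\eta\sigma t)\qquad\text{for all }t\ge0 .
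\]
Conversely, take $M$ and $U_0$ from Theorem~\ref{thm:lower} and put $V_0=U_0$. This start is $\delta$-warm. For every $\eta\ge C\eta_*$, with probability at least $1-d^{-1/20}$, we have $\fnorm{U_tV_t\trans-M}>d^{10}\norm M$ at some time $t\le\mu dk$.
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The online phase takes total time $O(kT_*)$.
\item The converse shows that the step size in the first part is optimal. Divergence to infinity is proved only in the PSD case.
\end{itemize}

\section{Proof Sketch}\label{sec:sketch}

The dynamics are unchanged by the rescaling $(M,W,\eta)\mapsto(\lambda M,\sqrt\lambda W,\eta/\lambda)$. From now on we assume $\norm M=n$, so that the rows of $Z_*$ have norm at most $1$. Put
\begin{equation}\label{eq:h}
h=2\eta d_1d_2=\frac{2\eta}{\eta_*}\sqrt{\frac{\Lambda}{\log d}} .
\end{equation}

Let $w_i$ denote the rows of $W$. We write $i\sim j$ if one of $i,j$ indexes a row of $U$ and the other a row of $V$. In the PSD case this holds for all $i,j$. A sample selects such a pair, with residual $r$, and updates $i$ with \emph{partner} $j$ and $j$ with partner $i$:
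\[
w_i'=w_i-h_{ij}\,r\,w_j .
\]
Here $h_{ij}=h$ for $i\ne j$. A diagonal sample in the PSD case counts as a single update with $h_{ii}=2h$.

Given a \emph{reference} $Z\in\cZ$ with rows $z_i$, define
\[
\xi_i=w_i-z_i,\qquad D=\fnorm{W-Z}^2,\qquad\alpha_{ij}=\ip{z_i}{\xi_j},\qquad\beta_{ij}=\ip{\xi_i}{w_j}.
\]
Primes denote values after one step, with the same reference.

\begin{lemma}\label{lem:step}
If $4h\max_l\norm{w_l}^2\le1$ and the pair $i\sim j$ is sampled, then
\[
D'\le D-\tfrac h2r^2+2h\ip{\xi_i}{\xi_j}^2,\qquad
\norm{\xi_i'}^2\le\norm{\xi_i}^2+h_{ij}(\alpha_{ij}^2-\beta_{ij}^2).
\]
\end{lemma}

The first inequality gives geometric convergence as long as all squared row norms are $O(1/h)$. The second suggests how hard it is to break this condition. Against a partner of bounded norm, $\norm{\xi_i}^2$ gains $O(h)$, and against an exact partner it gains nothing. A row must therefore meet about $h^{-2}$ inaccurate partners. These form about a $\delta$ fraction of all rows, and they are themselves being corrected. This suggests a probability of $\exp(-\Theta(h^{-2}\Lambda))$ per row, and so a transition at $h^{-2}\Lambda\asymp\log d$.

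For the upper bound, the obstacle is that partners are not bounded by a constant. We first control the population of rows through the potential $\sum_i a_i(e^{\ell a_i}-1)$, where $a_i\approx\norm{\xi_i}^2$ and $\ell\asymp\Lambda$. The total gain $\sum_i\alpha_{ij}^2$ that row $j$ can cause in other rows is at most twice its own loss $\sum_i\beta_{ji}^2$. This comparison costs no factor of $\kappa$, and it bounds the exponentially weighted influence of all partners over the whole run. We then follow a single row with an exponential supermartingale whose parameter is much larger, of order $\ell/h$.

For the lower bound, we must turn one row of squared norm $1/h$ into a real explosion at only a constant multiple of the cost. The pattern of samples should also be a tree, since small patterns with cycles are too rare. Consider scalar rows, and let a \emph{collision} be the map
\begin{equation}\label{eq:coll}
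(x,y)\mapsto\big(x-h(xy-1)y,\;\;y-h(xy-1)x\big).
\end{equation}

\begin{lemma}\label{lem:tree}
Let $h\ge1/\sqrt{\log d}$, $X=4\max(1,h^{-1/2})$, $\zeta=1/(10X)$ and $S=2\lceil\log_2\log d\rceil+2$. There is a tree with ordered edges, consisting of $S+1$ hubs and $P$ satellites, with the following properties.
\begin{enumerate}
\item[(a)] $P=O(h^{-2})$ if $h<640$, and $P=1$ if $h\ge640$.
\item[(b)] Start each hub at $1$ and each satellite anywhere in $[\zeta/2,\zeta]$, and perform the collisions along the edges in order. Then the last collision has $|xy-1|\ge d^{20}$, and it produces a value of magnitude at least $d^{20}$.
\end{enumerate}
\end{lemma}

A second moment argument then finds an isolated copy of this tree among the first $\mu dk$ samples.

\section{Conclusion}\label{sec:concl}

We have found the largest constant step size, and the resulting sample complexity, that a warm start theorem for SGD can provide. The lower bound concerns this algorithm and the worst warm start. It does not assert divergence from the spectral initializer, whose errors have additional structure. Nor does it cover varying step sizes, clipping at every step, or the renormalized update of \cite{JKN}. It would be interesting to know the critical step size for the spectral initializer itself, and whether the transition has a sharp constant.

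\begin{thebibliography}{99}
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLY} J.-F.~Cai, X.~Lu and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem{CR} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{CLW} N.~Cesa-Bianchi, P.~Long and M.~Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 1996.
\bibitem{DOR} C.~De~Sa, K.~Olukotun and C.~R\'e. Global convergence of stochastic gradient descent for some non-convex matrix problems. \emph{ICML}, 2015.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 1960.
\bibitem{HSK} B.~Hassibi, A.~Sayed and T.~Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 1996.
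\bibitem{JKN} C.~Jin, S.~Kakade and P.~Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. \emph{NIPS}, 2016. arXiv:1605.08370.
\bibitem{MLC} C.~Ma, Y.~Li and Y.~Chi. Beyond Procrustes: balancing-free gradient descent for asymmetric low-rank matrix sensing. \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 2020.
\bibitem{Tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016. arXiv:1507.03566.
\bibitem{ZCZ} G.~Zhang, H.-M.~Chiu and R.~Y.~Zhang. Accelerating SGD for highly ill-conditioned huge-scale online matrix completion. \emph{NeurIPS}, 2022. arXiv:2208.11246.
\end{thebibliography}

\appendix

\section{Proof of Convergence}

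We prove Theorem~\ref{thm:upper} and the first part of Theorem~\ref{thm:gen} together, in the notation of Section~\ref{sec:sketch}. Set
\[
\ell=10^{-4}\Lambda,\qquad B=\sqrt{(\log d)/\ell}.
\]
Assumption~\ref{ass} gives $\log\log d\le\Lambda\le\log d$ and $d^{1/10}\le\delta n\le c_0\sigma$. By \eqref{eq:h}, $hB=200\eta/\eta_*$. Hence, for large $d$ and small $c$,
\begin{equation}\label{eq:par}
\ell\ge1,\qquad100\le B\le\sqrt{\log d},\qquad hB\le10^{-4},\qquad e^{2\ell B}\le d^{1/50},\qquad e^{20\ell}\delta\le B .
\end{equation}
The last inequality follows from $\sqrt\ell\,e^{20\ell}\le e^{\Lambda/2}=\sqrt{(\log d)/\delta}$.

Write $\E_t$ for expectation conditional on the samples before time $t$. Let $\nu=4\eta$ in the PSD case and $\nu=2\eta$ in the general case. For any function $g$ of ordered pairs that is determined by the past,
\begin{equation}\label{eq:avg}
\E_t\sum_{i\text{ updated with partner }j}h_{ij}\,g(i,j)=\nu\sum_i\sum_{j\sim i}g(i,j).
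\end{equation}

We use Ville's inequality: a nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$.

\begin{lemma}\label{lem:conc}
Let $Y_t\in[0,J]$ be determined by the samples up to and including time $t$. With probability at least $1-2d^{-13}$, for all $t$,
\[
\tfrac12\sum_{u<t}\E_uY_u-13J\log d\;\le\;\sum_{u<t}Y_u\;\le\;2\sum_{u<t}\E_uY_u+13J\log d .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_{u<t}(Y_u-2\E_uY_u)/J$ and $\exp\sum_{u<t}(\frac12\E_uY_u-Y_u)/J$ are supermartingales. Apply Ville's inequality to each.
\end{proof}

\subsection{Local Geometry}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $q=\ip{\xi_i}{\xi_j}$. Since $r=\ip{w_i}{w_j}-\ip{z_i}{z_j}$, we have $r=\alpha_{ij}+\beta_{ij}$ and $\beta_{ij}+\beta_{ji}=r+q$. Whether or not $i=j$,
\[
D'-D\le-2hr(r+q)+4h^2r^2\max_l\norm{w_l}^2\le-hr^2-2hrq\le-\tfrac h2r^2+2hq^2 .
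\]
Likewise,
\[
\norm{\xi_i'}^2-\norm{\xi_i}^2=-2h_{ij}r\beta_{ij}+h_{ij}^2r^2\norm{w_j}^2\le h_{ij}(r^2-2r\beta_{ij})=h_{ij}(\alpha_{ij}^2-\beta_{ij}^2).\qedhere
\]
\end{proof}

Define the region
\[
\cR=\Big\{W:\ \fnorm{W-Z_*}\le\sqrt\sigma/20,\ \ \max_i\norm{w_i}\le3\sqrt B\Big\}.
\]
It contains $W_0$, and Lemma~\ref{lem:step} applies throughout it. Call $Z\in\cZ$ \emph{admissible} if $\fnorm{Z-Z_*}\le\sqrt\sigma/10$. If $W\in\cR$, any nearest point to $W$ in $\cZ$ is admissible. Put
\[
\rho(W)=\min_{Z\in\cZ}\fnorm{W-Z}^2,\qquad b_j=\frac1n\sum_{i\sim j}\alpha_{ij}^2 .
\]

\begin{lemma}\label{lem:geo}
Let $W\in\cR$ and let $Z$ be admissible. Then:
\begin{enumerate}
\item[(a)] $\norm{z_i}\le1.1$, and $\alpha_{ij}^2\le b_j\le2\norm{\xi_j}^2$ whenever $i\sim j$;
\item[(b)] $\sum_{i\sim j}\beta_{ji}^2\ge nb_j/2$ for every $j$;
\item[(c)] $0.72\,\sigma\rho(W)\le f(W)\le6n\rho(W)$.
\end{enumerate}
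\end{lemma}
\begin{proof}
Each factor $F$ of $Z$ has singular values in $[0.9\sqrt\sigma,1.1\sqrt n]$. Its range is the corresponding singular subspace of $M$. By incoherence, every coordinate of a vector $v$ in that subspace has magnitude at most $\norm v/\sqrt n$. In particular $\norm{z_i}\le\norm F/\sqrt n\le1.1$.

Let $F$ be the factor whose rows are the partners of $j$. The $\alpha_{ij}$ are the coordinates of $F\xi_j$, and $nb_j=\norm{F\xi_j}^2$. This proves (a). The corresponding factor $\widetilde F$ of $W$ satisfies $\norm{\widetilde F-F}\le0.15\sqrt\sigma$. Hence $\norm{\widetilde F\xi_j}\ge\frac56\norm{F\xi_j}$, which proves (b).

For (c), take $Z$ nearest to $W$, with factors $Z_U,Z_V$ and errors $\Xi_U=U-Z_U$, $\Xi_V=V-Z_V$. Then
\[
UV\trans-M=Z_U\Xi_V\trans+\Xi_UZ_V\trans+\Xi_U\Xi_V\trans .
\]
The curve $(Z_Ue^{\varepsilon K},Z_Ve^{-\varepsilon K\trans})$ lies in $\cZ$ for every $K$ in the general case, and for every skew-symmetric $K$ in the PSD case. Differentiating the distance at $\varepsilon=0$ gives $Z_U\trans\Xi_U=\Xi_V\trans Z_V$. The first two terms above therefore have inner product $\fnorm{Z_U\trans\Xi_U}^2\ge0$. So their sum has Frobenius norm between $0.9\sqrt{\sigma\rho}$ and $2.2\sqrt{n\rho}$. The third term has norm at most $\rho\le0.05\sqrt{\sigma\rho}$.
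\end{proof}

Write $A=2h\ip{\xi_i}{\xi_j}^2$ and $Q=hr^2/2$ for the two terms in Lemma~\ref{lem:step}. For $W\in\cR$ and admissible $Z$, we have $\norm{\xi_i}\le4\sqrt B$ and $|r|\le10B$. Consequently
\begin{equation}\label{eq:AQ}
D'\le D+A-Q,\qquad0\le A,Q\le B,\qquad\E A\le4\eta D^2,\qquad\E Q=\eta f(W).
\end{equation}

\subsection{Control of the Frobenius Error}

Let $\tau$ be the first time that $W_t\notin\cR$, and write $\rho_t=\rho(W_t)$. Put
\[
\gamma=10^{-4}\eta\sigma,\qquad L=\lceil3/\gamma\rceil,\qquad T=\Big\lceil\frac{\log d}{50\gamma}\Big\rceil,\qquad E_t=\delta n\,e^{-\gamma t}.
\]
Since $\eta\sigma\le h/d$, we have $e^{\gamma T}\le2d^{1/50}$ and $\eta\sigma L\le4\cdot10^4$. Also $E_{sL}\le16^{-s}\delta n$.

We divide $[0,T]$ into at most $\log d$ epochs of length $L$. The reference for epoch $0$ is $Z_0=Z_*$. For $s\ge1$, the reference $Z_s$ is a nearest point to $W_{sL}$ in $\cZ$.

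\begin{lemma}\label{lem:frob}
With probability at least $1-d^{-12}$, the following hold.
\begin{enumerate}
\item[(a)] $\rho_t\le d^{13}\delta n\,e^{-\eta\sigma t/2}$ for all $t\le\tau$.
\item[(b)] $\rho_t\le2E_t$ for all $t\le\min(\tau,T)$.
\item[(c)] $\fnorm{W_t-Z_s}^2\le4E_{sL}$ whenever $sL\le t\le\min((s+1)L,\tau,T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t<\tau$, apply \eqref{eq:AQ} with a nearest point to $W_t$ as the reference. Since $\rho_t\le\sigma/400$, Lemma~\ref{lem:geo}(c) gives
\[
\rho_{t+1}\le\rho_t+A_t-Q_t,\qquad\E_tA_t\le0.01\eta\sigma\rho_t,\qquad\E_tQ_t\ge0.72\eta\sigma\rho_t .
\]
Thus $e^{\eta\sigma t/2}\rho_t$, stopped at $\tau$, is a supermartingale. Ville's inequality gives (a).

For (b), observe that
\[
e^{\gamma(t+1)}\rho_{t+1}-e^{\gamma t}\rho_t\le e^{\gamma(t+1)}(A_t-Q_t+\gamma\rho_t),\qquad 2\E_tA_t-\tfrac12\E_tQ_t+\gamma\rho_t\le0 .
\]
Apply Lemma~\ref{lem:conc} to $e^{\gamma(t+1)}A_t$ and $e^{\gamma(t+1)}Q_t$, both set to zero from time $\min(\tau,T)$ on, with $J=2Bd^{1/50}$. Summing gives $e^{\gamma t}\rho_t\le\delta n+26J\log d\le2\delta n$.

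For (c), apply \eqref{eq:AQ} and Lemma~\ref{lem:conc} within epoch $s$, with reference $Z_s$, and discard $Q$. Using (b) at time $sL$, or the warm start if $s=0$,
\[
\fnorm{W_t-Z_s}^2\le2E_{sL}+8\eta\sum_{u=sL}^{t-1}\fnorm{W_u-Z_s}^4+13B\log d .
\]
By induction on $t$, the middle term is at most $128\eta L E_{sL}^2\le128\cdot4\cdot10^4c_0E_{sL}\le E_{sL}$. The last term is at most $E_{sL}$, because $E_{sL}\ge E_T\ge d^{2/25}/2$.

The total failure probability is at most $(5+2\log d)d^{-13}$.
\end{proof}

From now on, $\xi_i,\alpha_{ij},\beta_{ij},b_j$ and $D_t$ at time $t$ refer to $Z_s$ with $s=\lfloor t/L\rfloor$. On the event of Lemma~\ref{lem:frob}, up to time $\min(\tau,T)$,
\begin{equation}\label{eq:move}
\fnorm{Z_{s+1}-Z_s}\le2\fnorm{W_{(s+1)L}-Z_s}\le4^{1-s}\sqrt{\delta n}.
\end{equation}
Summing geometric series, we get for all $t\le\min(\tau,T)$
\begin{equation}\label{eq:sum}
\fnorm{W_t-Z_*},\ \fnorm{Z_s-Z_*}\le6\sqrt{\delta n}\le\frac{\sqrt\sigma}{100},\qquad
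\nu\sum_{u<t}D_u\le16\eta L\cdot\frac{16}{15}\delta n\le\frac18 .
\end{equation}

\subsection{Control of the Rows}

To absorb the changes of reference, we slowly enlarge the unit of length. Let
\[
\lambda_s=2-2^{-s}\in[1,2),\qquad a_i(t)=\norm{\xi_i(t)}^2/\lambda_s^2,\qquad s=\lfloor t/L\rfloor .
\]
The warm start gives $a_i(0)\le9$. Let $\tau'$ be the minimum of $\tau$, $T$, and the first time that $\max_ia_i(t)>B$.

Fix $t<\tau'$. If row $i$ is updated with partner $j$, put $p_i=h_{ij}\alpha_{ij}^2$ and $m_i=h_{ij}\beta_{ij}^2/4$. Otherwise put $p_i=m_i=0$. Lemma~\ref{lem:geo}(a) and $h_{ij}\norm{w_j}^2\le1$ give
\begin{equation}\label{eq:pm}
p_i\le16ha_j\le B,\qquad m_i\le a_i .
\end{equation}
By Lemma~\ref{lem:step}, $a_i(t+1)\le a_i+p_i-m_i$ unless $t+1$ begins a new epoch.

Suppose that $t+1=(s+1)L$. We use the triangle inequality together with $\frac{x+y}{\lambda+\varepsilon}\le\max(\frac x\lambda,\frac y\varepsilon)$, where $\lambda=\lambda_s$ and $\varepsilon=\lambda_{s+1}-\lambda_s=2^{-s-1}$. This yields
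\begin{equation}\label{eq:switch}
a_i(t+1)\le\max(a_i+p_i-m_i,\ g_{s,i}),\qquad g_{s,i}=4^{s+1}\norm{e_i\trans(Z_{s+1}-Z_s)}^2 .
\end{equation}
The factors of $Z_{s+1}-Z_s$ have their columns in the singular subspaces of $M$. So each row has squared norm at most $\fnorm{Z_{s+1}-Z_s}^2/n$. On the event of Lemma~\ref{lem:frob}, \eqref{eq:move} therefore gives
\begin{equation}\label{eq:g}
g_{s,i}\le64\delta\le1,\qquad\sum_{s,i}g_{s,i}\le86\,\delta n,
\end{equation}
where $s$ ranges over the changes of reference up to time $\tau'$.

Define
\[
\phi(a)=e^{\ell a}-1,\qquad\psi(a)=a\phi(a),
\]
\[
\Psi_t=\sum_i\psi(a_i),\qquad G_t=\sum_ia_ie^{\ell a_i},\qquad H_t=\sum_jb_j\phi(a_j).
\]

\begin{lemma}[All rows together]\label{lem:pop}
Outside an event of probability $4d^{-13}$, the event of Lemma~\ref{lem:frob} implies
\[
G_t+\frac{\nu n}{32}\sum_{u<t}H_u\le e^{11\ell}\delta n\qquad\text{for all }t\le\tau'.
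\]
\end{lemma}
\begin{proof}
\emph{Decomposition.} The function $\psi$ is increasing and convex on $[0,\infty)$, and $\psi(a-m)\le\psi(a)-m\phi(a)$ for $0\le m\le a$. Hence
\[
\psi(a+p-m)\le\psi(a-m)+[\psi(a+p)-\psi(a)]\le\psi(a)+[\psi(a+p)-\psi(a)]-m\phi(a).
\]
For $t<\tau'$ it follows that $\Psi_{t+1}\le\Psi_t+A'_t-Q'_t$, where
\[
A'_t=\sum_i[\psi(a_i+p_i)-\psi(a_i)],\qquad Q'_t=\sum_im_i\phi(a_i).
\]
At a change of reference there is an additional term $\sum_i\psi(g_{s,i})$. By \eqref{eq:g}, these terms total at most $86e^\ell\delta n$. At most two rows are updated at a time, so \eqref{eq:par} and \eqref{eq:pm} give
\[
0\le A'_t,Q'_t\le J:=2\psi(2B)\le4Bd^{1/50}.
\]

\emph{Expected loss.} By \eqref{eq:avg} and Lemma~\ref{lem:geo}(b),
\[
\E_tQ'_t\ge\nu nH_t/8 .
\]

\emph{Expected gain.} Using $\phi(x)\le\ell xe^{\ell x}$,
\[
\psi(a+p)-\psi(a)=ae^{\ell a}\phi(p)+p\big(e^{\ell p}\phi(a)+\phi(p)\big)\le\ell pe^{\ell p}(2ae^{\ell a}+p).
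\]
Apply \eqref{eq:pm} and \eqref{eq:avg}. Then use $\alpha_{ij}^2\le b_j$ in the first term and $\sum_{i\sim j}\alpha_{ij}^2=nb_j$ in the second:
\begin{align*}
\E_tA'_t&\le\nu\sum_j\sum_{i\sim j}\ell\alpha_{ij}^2e^{16h\ell a_j}\big(2a_ie^{\ell a_i}+16ha_j\big)\\
&\le\nu\sum_jb_je^{16h\ell a_j}\big(2\ell G_t+16hn\ell a_j\big).
\end{align*}
Since $16h\le1/2$, convexity gives $e^{16h\ell a}\le1+16h\phi(a)$. Also $\ell ae^{16h\ell a}\le\ell ae^{\ell a/2}\le\phi(a)$, and $\sum_jb_j\le2D_t$. Therefore
\[
\E_tA'_t\le4\nu\ell D_tG_t+16h\Big(\frac{2\ell G_t}{n}+1\Big)\nu nH_t .
\]
Whenever $G_t\le e^{11\ell}\delta n$, we have $\ell G_t/n\le B$ by \eqref{eq:par}. The coefficient of $\nu nH_t$ is then at most $48hB\le1/64$, and so
\begin{equation}\label{eq:drift}
2\E_tA'_t-\tfrac12\E_tQ'_t\le8\nu\ell D_tG_t-\frac{\nu n}{32}H_t .
\end{equation}

\emph{Summation.} Apply Lemma~\ref{lem:conc} to $A'_t$ and $Q'_t$, both set to zero from time $\tau'$ on. On the resulting event we argue by induction on $t\le\tau'$. If the claim holds before time $t$, then \eqref{eq:drift} holds at all earlier times. We also have $\Psi_0\le e^{9\ell}\delta n$, $G_t\le\Psi_t+D_t\le\Psi_t+4\delta n$, and $26J\log d\le\delta n$. Hence
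\[
G_t+\frac{\nu n}{32}\sum_{u<t}H_u\le(e^{9\ell}+86e^\ell+5)\delta n+8\nu\ell\sum_{u<t}D_uG_u .
\]
The same inequality holds at every earlier time, and its first term is at most $e^{10\ell}\delta n$. By the discrete Gronwall inequality and \eqref{eq:sum}, the right side is at most
\[
e^{10\ell}\delta n\exp\Big(8\nu\ell\sum_{u<t}D_u\Big)\le e^{11\ell}\delta n.\qedhere
\]
\end{proof}

\begin{lemma}[One row at a time]\label{lem:row}
Outside an event of probability $2d^{-12}$, the conclusions of Lemmas~\ref{lem:frob} and~\ref{lem:pop} imply $\max_ia_i(\tau')\le B$.
\end{lemma}
\begin{proof}
Fix $i$ and put $\theta=\ell/(16h)$. By \eqref{eq:pm}, $\theta p_i\le\ell a_j$ when the partner is $j$. So for $t<\tau'$,
\[
\E_t[e^{\theta p_i}-1]\le\theta\,\E_t[p_ie^{\theta p_i}]\le\theta\nu\sum_{j\sim i}\alpha_{ij}^2e^{\ell a_j}\le\theta\nu(2D_t+H_t).
\]
Thus $\exp\big(\theta\sum_{u<t}[p_i(u)-\nu(2D_u+H_u)]\big)$, stopped at $\tau'$, is a supermartingale. Apply Ville's inequality with $K=d^{13}$, and take a union bound over the at most $2d$ rows. For every $i$,
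\[
\sum_{u<\tau'}p_i(u)\le\nu\sum_{u<\tau'}(2D_u+H_u)+\frac{13\log d}{\theta}\le\frac14+32e^{11\ell}\delta+208hB^2\le\frac B{10}.
\]
Here we used \eqref{eq:sum}, Lemma~\ref{lem:pop} and \eqref{eq:par}. Finally, \eqref{eq:switch} and $g_{s,i}\le1$ give $a_i(\tau')\le9+\sum_{u<\tau'}p_i(u)\le B$.
\end{proof}

\subsection{Completing the Proof}

The conclusions of Lemmas~\ref{lem:frob}--\ref{lem:row} hold together with probability at least $1-d^{-10}$. On this event, at time $\tau'$ we have
\[
\max_ia_i\le B,\qquad\max_i\norm{w_i}\le2\sqrt B+1.1\le2.2\sqrt B,\qquad\fnorm{W_{\tau'}-Z_*}\le\sqrt\sigma/100 .
\]
By the definition of $\tau'$, this forces $\tau'=T<\tau$. Since $\sigma\ge1$, it also shows that the Frobenius ball of radius $1/25$ around $W_T$ lies in $\cR$.

Next, $\eta\sigma T/2\ge100\log d$. So Lemma~\ref{lem:frob}(a) gives $\rho_t\le d^{-86}e^{-\eta\sigma(t-T)/2}$ for $T\le t\le\tau$. For $t<\tau$,
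\[
\fnorm{W_{t+1}-W_t}\le6h\sqrt{Bf(W_t)}\le18h\sqrt{Bn\rho_t}.
\]
As $h/\eta\le2d^2$, the path from time $T$ to time $\tau$ has total length at most
\[
18h\sqrt{Bn}\,d^{-43}\cdot\frac{5}{\eta\sigma}\le\frac1d .
\]
It cannot leave $\cR$, so $\tau=\infty$.

Now $\rho_t\le2E_t$ for all $t$, by Lemma~\ref{lem:frob}(b) for $t\le T$ and by Lemma~\ref{lem:frob}(a) for $t\ge T$. Lemma~\ref{lem:geo}(c) gives $f(W_t)\le12\delta n^2e^{-\gamma t}$, as claimed. \qed

\section{Proof of the Lower Bounds}

\subsection{The Instance}

Choose disjoint sets $I_1=[n],I_2,\dots,I_k\subseteq[d]$ of size $n$. Let row $i$ of $Z_*$ be $e_b$ if $i\in I_b$ with $b<k$, be $\kappa^{-1/2}e_k$ if $i\in I_k$, and be zero otherwise. Then $M=Z_*Z_*\trans$ has rank $k$, norm $n$, condition number $\kappa$ and coherence $d/(kn)=\mu$.

Put $m=\lfloor\delta n/4\rfloor$ and $\omega=\sqrt{\delta\kappa}/2$. Obtain $U_0$ from $Z_*$ by two changes:
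\begin{itemize}
\item for $1\le i\le m$, multiply row $i$ by $i/m$;
\item if $k\ge2$, multiply every row in $I_k$ by $1-\omega$.
\end{itemize}
All rows have norm at most $1$, and $\fnorm{U_0-Z_*}^2\le m+\omega^2n/\kappa\le\delta n/2$. So both $U_0$ and the pair $(U_0,U_0)$ are $\delta$-warm. By Lemma~\ref{lem:geo}(c), $f(U_0)\le3\delta\norm M^2$. This is below $(\sigma/20)^2$ when $\delta=c_0/\kappa^2$, which justifies the remark on \cite[Theorem 4.5]{JKN}.

Under either update, rows in $I_b$ remain multiples of $e_b$. Indeed, a sample outside $\bigcup_bI_b\times I_b$ has zero residual and changes nothing. Write the rows in $I_1$ as $x_ie_1$. A sample joining two distinct such rows performs the collision \eqref{eq:coll}.

\subsection{The Exploding Tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The hubs form a path $0,1,\dots,S$. Give them targets $y_0=X$ and $y_s=2^{1-s}h^{-1/2}$ for $s\ge1$. Attach $P_s=\lceil4y_s/(h\zeta)\rceil$ satellites to hub $s$ if $y_s>1$, and none otherwise. All satellite edges come first, in any fixed order. The path edges $\{0,1\},\{1,2\},\dots$ follow in order.

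\emph{Size.} If $h\ge640$, only hub $0$ has satellites, and $P=\lceil640/h\rceil=1$. If $h<640$, then $X=O(h^{-1/2})$, and
\[
P\le\Big(1+\frac{40X}{h}\Big)\sum_sy_s\le2X\Big(1+\frac{40X}h\Big)=O(h^{-2}).
\]

\emph{Growing the hubs.} Suppose a hub of value $x\in[1,5X]$ meets a satellite of value $v\in[\zeta/2,\zeta]$. Then $xv\le1/2$, so the hub gains $hv(1-xv)\in[h\zeta/4,h\zeta]$. By induction, before each of its satellite collisions, hub $s$ has value between $1$ and $1+(P_s-1)h\zeta\le1+4y_s\le5X$. After all of them, it has value at least $\max(1,y_s)$.

\emph{The cascade.} Let $\chi_0\ge X$ be the value of hub $0$ at this point. Let $\chi_s$ be the value of hub $s$ just after it meets hub $s-1$. If $|x|\ge X$ and $y\ge1$, then $hx^2\ge16$ and $|x|\ge4$, so
\[
|y-h(xy-1)x|\ge hx^2y-y-h|x|\ge\tfrac12hx^2y .
\]
Hence, as long as $|\chi_{s-1}|\ge X$,
\begin{equation}\label{eq:casc}
|\chi_s|\ge\tfrac12h\chi_{s-1}^2\max(1,y_s).
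\end{equation}
If $|\chi_{s-1}|\ge2^{s-1}X$, then $\frac12h|\chi_{s-1}|y_s\ge\frac12\sqrt hX\ge2$. So $|\chi_s|\ge2^sX$ for all $s$, and $|\chi_s|$ is increasing.

Let $S_1=\lceil\log_2\log d\rceil$. For large $d$, we get $h|\chi_{S_1}|/2\ge2\sqrt{\log d}\ge e^{20}$. By \eqref{eq:casc}, the quantity $h|\chi_s|/2$ is at least squared at each step. Thus $h|\chi_{2S_1}|/2\ge d^{20}$, and one more step gives $|\chi_{S-1}|\ge4d^{20}$. The last collision has residual of magnitude at least $4d^{20}-1$, and $|\chi_S|\ge d^{20}$.
\end{proof}

\subsection{Finding the Tree}

Let $\eta\ge C\eta_*$, so that $h\ge2C\sqrt{\Lambda/\log d}$ by \eqref{eq:h}. Take the tree of Lemma~\ref{lem:tree}, and let $N=P+S$ be its number of edges. We fix $C$ so large that
\begin{equation}\label{eq:P}
3\Lambda P\le\tfrac1{100}\log d\qquad\text{whenever }h<640 .
\end{equation}
In all cases $2\le N\le\log d$.

Let $T_0=\lfloor d^2/n\rfloor=\lfloor\mu dk\rfloor$. The \emph{sample graph} has the rows in $I_1$ as its vertices, and one edge for each of the first $T_0$ samples that falls in $I_1\times I_1$. For \eqref{eq:gen} it is bipartite, with the rows of $U$ on one side and those of $V$ on the other. In that case we fix a proper $2$-colouring of the tree, which prescribes the side of each vertex.

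A \emph{copy} is a connected component of the sample graph that is isomorphic to the tree, with its edges arriving in the prescribed order, its hubs starting at $1$, and its satellites starting in $[\zeta/2,\zeta]$. Since $N\ge2$, the order of the edges determines the isomorphism. Let $Y$ be the number of copies.

\begin{lemma}\label{lem:find}
$\Pr(Y=0)\le d^{-1/15}$.
\end{lemma}
\begin{proof}
\emph{Mean.} Place the vertices of the tree on distinct rows, one at a time. Each hub has at least $n-m-N\ge n/2$ choices. Since $\zeta\ge(\log d)^{-1/4}/40$ and $\delta n\ge d^{1/10}$, the number of choices for each satellite is at least
\[
\frac{m\zeta}2-1-N\ge\frac{\delta n}{2\log d}=\frac n2e^{-\Lambda}.
\]
The arrival times can be chosen in $\binom{T_0}N\ge(d^2/(2nN))^N$ ways. Each prescribed edge arrives at its prescribed time with probability at least $d^{-2}$.

Any other sample gives an edge touching the placed rows with probability at most $2(N+1)n/d^2\le1/2$. So with probability at least $e^{-4(N+1)}$, none does. Multiplying these bounds, for large $d$,
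\[
\E Y\ge\frac n2\,e^{-\Lambda P}(4N)^{-N}e^{-4(N+1)}\ge n\,e^{-\Lambda P}(\log d)^{-2(P+S)} .
\]
Here $(\log d)^{-2S}=d^{-o(1)}$. If $h<640$, then $\log d\le e^\Lambda$ and \eqref{eq:P} give $\E Y\ge n\,d^{-1/100-o(1)}$. If $h\ge640$, then $P=1$ and $\E Y\ge\delta n\,d^{-o(1)}$. In both cases $\E Y\ge d^{2/25}$.

\emph{Variance.} Let $Y^{(t)}$ be the count after sample $t$ is redrawn independently. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\[
\operatorname{Var}Y\le\sum_{t<T_0}\E\,(Y-Y^{(t)})_+^2 .
\]
Let $R_t$ be the number of original copies touched by the old or the new edge at time $t$. All other copies survive, so $(Y-Y^{(t)})_+\le R_t\le3$. Each copy contains $N$ old edges. The expected number of new edges touching it is at most $2T_0(N+1)n/d^2\le2(N+1)$. Hence
\[
\operatorname{Var}Y\le3\sum_t\E R_t\le3(3N+2)\,\E Y\le12N\,\E Y .
\]
By Chebyshev's inequality, $\Pr(Y=0)\le12N/\E Y\le d^{-1/15}$.
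\end{proof}

Up to time $T_0$, the rows of a copy evolve exactly as in Lemma~\ref{lem:tree}. So if $Y\ge1$, some entry of the error has magnitude at least $d^{20}>d^{10}\norm M$ at a time before $T_0$. This proves the converse in Theorem~\ref{thm:gen} and the first claim of Theorem~\ref{thm:lower}(a).

\subsection{Divergence}

Consider \eqref{eq:psd}, and let $\cE_t=\sum_{i\in I_1}x_i^2$. Then $\cE_t\le\norm{U_tU_t\trans}$, and $\cE_{T_0}\ge d^{40}$ if $Y\ge1$.

We first show that $\cE$ cannot fall quickly. A sample $(i,j)\in I_1\times I_1$ has residual $r=x_ix_j-1$. Whether or not $i=j$, it changes $\cE$ by at least
\[
-4hrx_ix_j+h^2r^2(x_i^2+x_j^2)\ge2|x_ix_j|\big(h^2r^2-2h|r|\big).
\]
This is nonnegative if $h|r|\ge2$. Otherwise it is at least $-2|x_ix_j|\ge-2(1+2/h)\ge-d$.

Suppose that $\cE\ge R\ge d^{40}$ at some stopping time. During the next $\lfloor R/(2d)\rfloor$ steps we have $\cE\ge R/2$, so the largest coordinate $x$ satisfies $x^2\ge R/(2d)$. At each of these steps, its diagonal entry is sampled with conditional probability $d^{-2}$. That sample replaces $x$ by $x(1-2h(x^2-1))$, whose square is at least $h^2x^6\ge2R$.

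Thus $\cE$ reaches $2R$ before falling below $R/2$, except with probability at most $\exp(-R/(4d^3))$. Summing over $R=2^jd^{40}$ for $j\ge0$, we find that $\cE_t\to\infty$ with conditional probability at least $1-e^{-d}$, given $Y\ge1$. With Lemma~\ref{lem:find}, this proves Theorem~\ref{thm:lower}(a). \qed

\subsection{Slow Convergence}

We prove Theorem~\ref{thm:lower}(b). Write the rows in $I_k$ as $\kappa^{-1/2}v_ie_k$. They follow the scalar dynamics with step $\bar h=h/\kappa\le1/100$, starting from $v_i=1-\omega$. With $\bar h_{ij}=h_{ij}/\kappa$, the update reads
\[
v_i'=(1-\bar h_{ij}v_j^2)\,v_i+\bar h_{ij}v_j^2\cdot\frac1{v_j}.
\]
This is a convex combination of $v_i$ and $1/v_j$ when $v_j\in[1/2,2]$. So all the $v_i$ stay in $[1/2,2]$.

Put $\varepsilon_i=v_i-1$ and $\Delta=\sum_{i\in I_k}\varepsilon_i^2$. Since $|v_iv_j-1|\le2(|\varepsilon_i|+|\varepsilon_j|)$, a sample $(i,j)\in I_k\times I_k$ gives
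\[
\Delta-\Delta'\le2\bar h\,|v_iv_j-1|\,(|\varepsilon_i|v_j+|\varepsilon_j|v_i)\le16\bar h(\varepsilon_i^2+\varepsilon_j^2)\le\Delta/2 .
\]
Other samples leave $\Delta$ unchanged. Hence $\E(\Delta-\Delta')_+\le32\bar hn\Delta/d^2=64\eta\sigma\Delta$. Using $1/(1-u)\le1+2u$ on $[0,1/2]$, we see that $e^{-128\eta\sigma t}/\Delta_t$ is a supermartingale. By Ville's inequality, with probability at least $0.99$,
\[
\Delta_t\ge\frac{\omega^2n}{100}\,e^{-128\eta\sigma t}\qquad\text{for all }t.
\]
Finally, with $\mathbf 1$ the all-ones vector in $\R^n$,
\[
\kappa^2f(U)\ge\fnorm{vv\trans-\mathbf 1\mathbf 1\trans}^2=\tfrac12\norm{v-\mathbf 1}^2\norm{v+\mathbf 1}^2+\tfrac12\ip{v-\mathbf 1}{v+\mathbf 1}^2\ge n\Delta .
\]
Substituting $\omega^2=\delta\kappa/4$ and $\sigma=n/\kappa$ gives the claim. \qed

\subsection{Proof of Corollary~\ref{cor}}

For $\delta=c_0/\kappa$ we have $T_*\asymp(\eta_*\sigma)^{-1}\log(\norm M/\epsilon)$. The upper bound then follows from Theorem~\ref{thm:upper}.

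For the lower bound, if $\eta\ge C\eta_*$, then $T_\epsilon=\infty$ with probability at least $1-d^{-1/20}$, by Theorem~\ref{thm:lower}(a).

Suppose instead that $\eta<C\eta_*$. Since $\Lambda/\kappa^2=O(\log\log d)$, we have $C\sqrt{\Lambda/\log d}\le\kappa/200$ for large $d$. So Theorem~\ref{thm:lower}(b) applies, and with probability at least $0.99$,
\[
T_\epsilon\ge\frac1{128\eta\sigma}\log\frac{c_0\sigma^2}{400\epsilon^2}\ge\frac1{128C\eta_*\sigma}\log\frac{\norm M}\epsilon .
\]
The last step uses $\epsilon\le c_0\sigma/(400\kappa)$. \qed

\end{document}
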